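# Nearly Nonexpansive Sequences with Finite-Dimensional Range and a Characterization of Superreflexivity

Claude

*Autonomous unpublished manuscript*

Sahu, Wong, and Yao (2011) introduced sequences of nearly nonexpansive mappings to generalize the hybrid steepest-descent method. They observed that, on a bounded domain, this class contains the sequences of asymptotically nonexpansive mappings. We ask when the converse holds up to a uniformly vanishing error. For mappings defined on a whole Banach space $X$, we prove that it holds for all finite-dimensional target spaces if and only if $X$ is superreflexive. In that case, a mapping into an $m$-dimensional space which is nonexpansive up to an additive constant $a$ lies within $K(X,m,\varepsilon)a$ of a $(1+\varepsilon)$-Lipschitzian mapping. In every other Banach space the converse fails for a Euclidean target of fixed dimension. An application is given to self-mappings with values in a common compact set, on a bounded convex body of a superreflexive space with the metric approximation property.

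## 1. Introduction

Let $X$ and $E$ be real Banach spaces and let $C$ be a nonempty subset of $X$. We say that $T:C\to E$ has *defect* $a\ge0$ if
$$\|Tx-Ty\|\le\|x-y\|+a\quad\forall x,y\in C.\tag{1.1}$$
Following [1], $\{T_n\}$ is a *sequence of nearly nonexpansive mappings* if $T_n$ has defect $a_n$ with $a_n\to0$. It is a *sequence of asymptotically nonexpansive mappings* if $T_n$ is $k_n$-Lipschitzian with $1\le k_n\to1$. The *deviation* of two mappings is
$$\mathfrak D_C(S,T)=\sup\{\|Sx-Tx\|:x\in C\}\in[0,\infty].$$

The first notion, which grew out of [2], is the one used in the generalized hybrid steepest-descent algorithm of [1],
$$x_{n+1}=T_n[x_n-\alpha_n\mathcal F(x_n)].\tag{1.2}$$
On a bounded domain the second notion implies the first [1, Remark 2.3]. The converse is false, because (1.1) permits discontinuities. However, the discontinuous sequence in [1, Example 6.2] is only a vanishing perturbation of a nonexpansive mapping. This suggests the following problem.

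*Problem 1.1 (correction problem).* Given a sequence of nearly nonexpansive mappings $T_n:C\to E$, find a sequence of asymptotically nonexpansive mappings $S_n:C\to E$ such that $\mathfrak D_C(S_n,T_n)\to0$.

For $E=\mathbb R$, McShane's formula [3] solves it. The function
$$f(x)=\inf_{y\in C}\{Ty+\|x-y\|\}\tag{1.3}$$
is nonexpansive on $X$, and $T-a\le f\le T$ on $C$. If $\dim E=m$, one can embed $E$ in $\ell_\infty$, apply (1.3) to each coordinate, and project back to $E$ [4]. This gives the Lipschitz constant $\sqrt m$, whereas Problem 1.1 requires constants tending to $1$.

For finite-dimensional domains one can use convolution. The basic quantitative result of this kind is the almost extension theorem, which we quote in the form given in [7].

**Theorem 1.2** (Bourgain [5]; see also Begun [6]). *There is a universal constant $c$ with the following property. Let $\dim X=n$, let $\mathcal N$ be an $a$-net of the unit sphere of $X$, and let $L>c$. Every nonexpansive $f:\mathcal N\to E$ is within $cna/L$, on $\mathcal N$, of an $L$-Lipschitzian mapping from $X$ into $E$.*

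Naor [7] showed that, for arbitrary targets, the dependence on $n$ cannot be removed even when $X$ is Euclidean; see also [8]. This leaves the opposite situation, in which the target is finite-dimensional and the domain is not.

*Question 1.3.* For which Banach spaces $X$ is Problem 1.1 solvable whenever $C=X$ and $\dim E<\infty$?

We show that these are exactly the superreflexive spaces. Section 2 collects the tools. Section 3 constructs corrections in superreflexive spaces (Theorem 3.3). Section 4 constructs, in every other space, a sequence that has no correction (Theorem 4.2). Section 5 answers Question 1.3 and treats self-mappings and algorithm (1.2). Section 6 shows that "asymptotically nonexpansive" cannot be replaced by "nonexpansive" for unbounded mappings.

## 2. Preliminaries and Notations

### *2.1. Superreflexive Spaces*

We write $B_X$ for the closed unit ball of $X$. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive. Uniformly convex spaces and uniformly smooth spaces are superreflexive.

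*Fact 2.1* (Pisier [9]). If $X$ is superreflexive, there are $1<p\le2\le q<\infty$, constants $c_1,c_2>0$, and equivalent norms $|\cdot|_1\le\|\cdot\|\le|\cdot|_2$ such that, for all $x,y\in X$,
$$\Big|\frac{x+y}2\Big|_1^q+c_1\|x-y\|^q\le\frac{|x|_1^q+|y|_1^q}2,\tag{2.1}$$
$$|x+y|_2^p+|x-y|_2^p\le2|x|_2^p+c_2\|y\|^p.\tag{2.2}$$

### *2.2. Nonsuperreflexive Spaces*

*Fact 2.2* (Brunel and Sucheston [10]; see also [11]). If $X$ is not superreflexive, there is a Banach space $Y$, finitely representable in $X$, with a basis $\{y_i\}$ such that

(i) $\|\sum c_iy_i\|=\|\sum c_iy_{n_i}\|$ for all finite sums and all $n_1<n_2<\cdots$;

(ii) replacing two consecutive coefficients $(c_i,c_{i+1})$ by $(c_i+c_{i+1},0)$ does not increase the norm.

*Fact 2.3.* In this situation, let $Y_n=\operatorname{span}\{y_1,\dots,y_n\}$. For all $k,n$ there is a linear mapping $\mathcal J:\ell_2^k\oplus_\infty Y_n\to X$ with $\frac15\|v\|\le\|\mathcal Jv\|\le\|v\|$.

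Indeed, take a $(1+\theta)$-isomorphic copy $X_1\subset X$ of $Y_n$ and finitely many unit functionals that norm $X_1$ up to the factor $1+\theta$. By Dvoretzky's theorem, their common kernel contains a $(1+\theta)$-isomorphic copy $X_2$ of $\ell_2^k$. For $x_i\in X_i$ we have $\max\|x_i\|\le(2+\theta)\|x_1+x_2\|$. The resulting distortion is at most $2(2+\theta)(1+\theta)$, which is less than $5$ for small $\theta$.

### *2.3. Graphs and Trees*

A *chain* in a finite oriented graph is an integer combination of its edges. A walk determines a chain, in which an edge traversed backwards counts with sign $-1$. We use the elementary flow decomposition: a chain $\xi$ with boundary $\gamma'-\gamma$ is the sum of a simple path from $\gamma$ to $\gamma'$ and of simple cycles, whose lengths add up to $\|\xi\|_1$.

*Proposition 2.4.* On the vertices of a tree, let $\Phi(w)=\max_i\{d(w,g_i)-c_i\}$, with finitely many vertices $g_i$ and real numbers $c_i$. If $w_0$ minimizes $\Phi$, then
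$$\Phi(w)\ge\Phi(w_0)+d(w,w_0)-1\quad\forall w.$$

*Proof.* Let $w\ne w_0$, let $w_1$ be the neighbor of $w_0$ towards $w$, and let $i$ attain the maximum at $w_1$. Since $\Phi(w_1)\ge\Phi(w_0)$, we have $d(w_1,g_i)\ge d(w_0,g_i)$. Hence the geodesic from $w$ to $g_i$ passes through $w_1$, and $\Phi(w)\ge d(w,w_1)+\Phi(w_1)$. □

## 3. Existence of Corrections in Superreflexive Spaces

Throughout this section, $X$ is superreflexive and $V$ is a finite-dimensional subspace of $X$. No constant will depend on $V$.

We begin with a scalar smoothing result of a known type [12, 13]. The envelope argument in its proof is the one used by Azagra and Mudarra [14].

*Proposition 3.1.* Put $\alpha=p-1$. There is $c=c(X)$ such that, for every nonexpansive $f:V\to\mathbb R$ and every $r>0$, some smooth nonexpansive $g:V\to\mathbb R$ satisfies
$$|g-f|\le r,\qquad\|g'(x)-g'(y)\|\le c\,(\|x-y\|/r)^\alpha.$$

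*Proof.* By scaling, it suffices to treat $r=3$. Write $\Delta_vh(x)=h(x+v)+h(x-v)-2h(x)$ and set
$$f^-(x)=\inf_{z\in V}\{f(x-z)+|z|_2^p\},\qquad f^+(x)=\sup_{z\in V}\{f(x-z)-|z|_2^p\}.$$
These functions are nonexpansive, and $f-1\le f^-\le f\le f^+\le f+1$. By (2.2), $\Delta_vf^-\le c_2\|v\|^p$ and $\Delta_vf^+\ge-c_2\|v\|^p$.

Let $\mathcal H$ consist of all nonexpansive $h\le f^-$ with $\Delta_vh\ge-c_2\|v\|^p$ for every $v$. It contains $f^+-2$ and its own pointwise supremum $g$, so $|g-f|\le2$. For each $v$, it also contains
$$\tfrac12\big[g(\cdot+v)+g(\cdot-v)-c_2\|v\|^p\big].$$
This function is therefore at most $g$, and hence $|\Delta_vg|\le c_2\|v\|^p$. After convolution with a smooth probability density supported in $B_V$, the function $g$ is smooth, keeps this bound, and satisfies $|g-f|\le3$.

Consecutive terms of the sequence $2^k[g(x+2^{-k}v)-g(x)]$ differ by at most $c_22^{-k\alpha}\|v\|^p$. Thus $R(x,v)=g(x+v)-g(x)-g'(x)v$ satisfies $|R(x,v)|\le c_3\|v\|^p$, where $c_3=c_2/(1-2^{-\alpha})$. Finally,
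$$(g'(y)-g'(x))v=R(x,y-x+v)-R(x,y-x)-R(y,v).$$
Taking $\|v\|=\|x-y\|$ gives $\|g'(x)-g'(y)\|\le6c_3\|x-y\|^\alpha$. □

Let $\nu=w\,dx$ be a probability measure on $V$ with a smooth positive density. Let $A=(A_1,\dots,A_m)$ be smooth, compactly supported vector fields on $V$, and put $d_j=w^{-1}\operatorname{div}(wA_j)$. We call $(\nu,A)$ *admissible* if $\|A_j\|\le1$ and $|d_j|\le1$ everywhere.

For $s\in\Sigma:=[0,1/m]^m$, write $A_s=\sum s_jA_j$ and $d_s=\sum s_jd_j$, and use the same notation for other $m$-tuples. Integration by parts gives, for smooth $\psi$,
$$\int\psi'A_s\,d\nu=-\int\psi\,d_s\,d\nu.\tag{3.1}$$

Let $\mathcal G_\rho$ be the set of smooth diffeomorphisms $\phi$ of $V$ such that
$$\sup_x\|\phi(x)-x\|\le\rho,\qquad e^{-\rho}\nu\le\phi_\#\nu\le e^\rho\nu.$$
Then $\mathcal G_\rho\circ\mathcal G_{\rho'}\subset\mathcal G_{\rho+\rho'}$. The flow $\phi_\theta$ of $A_s$ belongs to $\mathcal G_{|\theta|}$. Indeed, for a test function $\psi\ge0$, (3.1) gives
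$$\Big|\frac d{d\theta}\int\psi\circ\phi_\theta\,d\nu\Big|\le\int\psi\circ\phi_\theta\,d\nu.$$
Let $\mathcal C_\rho$ be the convex hull of $\{A\circ\phi:\phi\in\mathcal G_\rho\}$.

The fields $A_j$ may oscillate arbitrarily fast. The next proposition replaces them, all at once, by straight displacements at a scale that is bounded below. It can be viewed as an averaged, dimension-free relative of the differentiability theorem of Alberti and Marchese [15]. The choice of $B$ adapts the minimal-norm proof of the mean ergodic theorem [16].

*Proposition 3.2.* For $m\in\mathbb N$ and $\eta\in(0,1)$, there is $t_*=t_*(X,m,\eta)>0$ with the following property. For every admissible $(\nu,A)$ there are $t\in[t_*,\eta]$ and $B\in\mathcal C_t$ such that
$$\left|\int\frac{f(x+tB_s(x))-f(x)}t\,d\nu+\int f\,d_s\,d\nu\right|\le\eta\tag{3.2}$$
for all $s\in\Sigma$ and all nonexpansive $f:V\to\mathbb R$.

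*Proof.* Put $\delta=\eta/4$ and choose $\gamma>0$ such that
$$2\delta+5\gamma+3c(\gamma/\delta)^\alpha\le\eta.\tag{3.3}$$

*Step 1. Choice of $t$ and $B$.*

Define
$$\mathcal E(B)=\sum_j\int|B_j|_1^q\,d\nu,\qquad e(\rho)=\inf_{B\in\mathcal C_\rho}\mathcal E(B).$$
The function $e$ is nonincreasing, with values in $[0,m]$. Set
$$\beta=c_1\gamma^q/3,\qquad\tau_1=\min\{\gamma,\beta/m\},\qquad\tau_{i+1}=\gamma\tau_i/2,\qquad t_*=\tau_{\lceil m/\beta\rceil}.$$
The differences $e(2\tau_{i+1})-e(2\tau_i)$ have sum at most $m$. Hence some $t=\tau_i\ge t_*$ satisfies $e(\gamma t)\le e(2t)+\beta$. Choose $B\in\mathcal C_{\gamma t}$ with $\mathcal E(B)\le e(2t)+2\beta$.

Let $\phi\in\mathcal G_t$. The midpoint of $B$ and $B\circ\phi$ lies in $\mathcal C_{2t}$, and $\mathcal E(B\circ\phi)\le\mathcal E(B)+2mt$. By (2.1),
$$c_1\sum_j\int\|B_j\circ\phi-B_j\|^q\,d\nu\le\mathcal E(B)+mt-e(2t)\le3\beta.$$
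Consequently,
$$\int\|B_s\circ\phi-B_s\|\,d\nu\le\gamma\quad\forall\phi\in\mathcal G_t,\ s\in\Sigma.\tag{3.4}$$

*Step 2. Integration by parts along $A_s$.*

Fix $s$ and $f$, and take $g$ from Proposition 3.1 with error $\delta t$. For $r\in[0,t]$ put $G(x)=g'(x+rB_s(x))$. With $\phi_\theta$ the flow of $A_s$, let
$$\widetilde B=\frac1t\int_0^tB_s\circ\phi_\theta\,d\theta.$$
Then $\|\widetilde B\|\le1$ and $\widetilde B'A_s=(B_s\circ\phi_t-B_s)/t$. By (3.4),
$$\int\|\widetilde B-B_s\|\,d\nu\le\gamma,\qquad\int\|\widetilde B'A_s\|\,d\nu\le\gamma/t.$$

Apply (3.1) to $\psi(x)=g(x+r\widetilde B(x))$. We have $|\psi-f|\le2t$ and
$$\psi'A_s=g'(x+r\widetilde B)(A_s+r\widetilde B'A_s).$$
By Jensen's inequality, $\int\|g'(x+r\widetilde B)-G\|\,d\nu\le c(\gamma/\delta)^\alpha$. Therefore
$$\left|\int GA_s\,d\nu+\int f\,d_s\,d\nu\right|\le\gamma+2t+c(\gamma/\delta)^\alpha.\tag{3.5}$$

*Step 3. Replacement of $A_s$ by $B_s$.*

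Let $\phi\in\mathcal G_{\gamma t}$. By (3.4) and Jensen's inequality, $\int\|G\circ\phi-G\|\,d\nu\le c(2\gamma/\delta)^\alpha$. Since $|GA_s|\le1$, the integrals of $(GA_s)\circ\phi$ and $GA_s$ differ by at most $2\gamma t$. Thus
$$\left|\int G\,(A_s\circ\phi)\,d\nu-\int GA_s\,d\nu\right|\le2c(\gamma/\delta)^\alpha+2\gamma t.$$
Taking a convex combination, we may replace $A_s\circ\phi$ by $B_s$. Together with (3.5) and $t\le\gamma$, this gives
$$\left|\int g'(x+rB_s)B_s\,d\nu+\int f\,d_s\,d\nu\right|\le5\gamma+3c(\gamma/\delta)^\alpha.$$
Average over $r\in[0,t]$, and replace $g$ by $f$ in the resulting difference quotient. This costs at most $2\delta$, so (3.2) follows from (3.3). □

We can now construct the correction.

**Theorem 3.3.** *Let $X$ be superreflexive, $m\in\mathbb N$, and $\varepsilon\in(0,1]$. There is $K=K(X,m,\varepsilon)$ with the following property. Let $E$ be an $m$-dimensional normed space, let $C\subset X$ be nonempty and convex, and let $a>0$. If $T:C+KaB_X\to E$ has defect $a$, then there is a $(1+\varepsilon)$-Lipschitzian mapping $S:C\to E$ with*
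$$\mathfrak D_C(S,T)\le Ka.$$

*Proof.* Put $\eta=\varepsilon/(40m^2)$, take $t_*$ from Proposition 3.2, and let $n_*=(3/\eta)^m$. Choose $b\in(0,1)$ such that
$$b\Big(m+\frac{m^2}{t_*}+\frac{n_*}{\eta t_*}\Big)\le\frac\varepsilon4,\tag{3.6}$$
and set $K=6/b$. By scaling, we may assume that $a=b/3$, so that $Ka=2$.

*Step 1. Reduction to a smooth mapping on a finite-dimensional space.*

The product of the balls $Tx+2B_E$, $x\in C$, is compact. It is therefore enough to construct $S$ on each finite subset of $C$. Thus we may assume that $C$ is a polytope in a finite-dimensional subspace $V$. Put $U_i=\{x\in V:\operatorname{dist}(x,C)<i\}$ for $i=1,2$.

Take a smooth partition of unity $\{\psi_i\}$ on $U_2$, subordinate to balls of radius $a$ with centers $x_i\in U_2$. The mapping $\sum\psi_i\,Tx_i$ is smooth, has defect $3a=b$, and is within $2a<1$ of $T$. Denote it again by $T$. It remains to approximate this mapping within $\varepsilon$ on $U_1$.

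*Step 2. Duality.*

Let $(e_j,e_j^*)$ be an Auerbach basis of $E$, and put $T^j=e_j^*\circ T$. For $v=(v_1,\dots,v_m)\in V^m$, let
$$N(v)=\sup\Big\{\sum_je_j^*(\Lambda v_j):\ \Lambda:V\to E\text{ linear},\ \|\Lambda\|\le1\Big\}.$$
This is the projective norm of $\sum v_j\otimes e_j^*$, and $\|v_j\|\le N(v)$. For $\sigma\in C_c^\infty(U_1;V^m)$, write $\operatorname{div}\sigma=\sum(\operatorname{div}\sigma_j)e_j^*$. We shall prove that
$$-\int\langle T,\operatorname{div}\sigma\rangle\,dx\le(1+\varepsilon)\int N(\sigma)\,dx+\varepsilon\int\|\operatorname{div}\sigma\|\,dx.\tag{3.7}$$

Suppose that (3.7) holds. Apply the Hahn–Banach theorem to the subspace of pairs $(\sigma,\operatorname{div}\sigma)$ in $L_1(U_1;V^m)\oplus L_1(U_1;E^*)$. We obtain measurable fields $G(x):V\to E$ and $h(x)\in E$, with $\|G\|\le1+\varepsilon$ and $\|h\|\le\varepsilon$, such that
$$-\int\langle T+h,\operatorname{div}\sigma\rangle\,dx=\int\sum_je_j^*(G\sigma_j)\,dx.$$
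So $T+h$ has distributional derivative $G$. Since $U_1$ is convex, $T+h$ agrees almost everywhere with a $(1+\varepsilon)$-Lipschitzian mapping $S$. By continuity, $\|S-T\|\le\varepsilon$ on $U_1$, as required.

*Step 3. Application of Proposition 3.2.*

Fix $\sigma\ne0$. Choose a smooth positive function $w\ge N(\sigma)+\|\operatorname{div}\sigma\|$ on $V$ with
$$\int w\,dx\le2\int\big(N(\sigma)+\|\operatorname{div}\sigma\|\big)dx.$$
By homogeneity, assume that $\nu=w\,dx$ is a probability measure. With $A=\sigma/w$, the pair $(\nu,A)$ is admissible and $N(A)\le1$. For (3.7) it suffices to show that
$$-\sum_j\int T^jd_j\,d\nu\le\int N(A)\,d\nu+\frac\varepsilon2.\tag{3.8}$$

Take $t$ and $B$ from Proposition 3.2. Since $B\in\mathcal C_t$, it vanishes outside $U_1+\eta B_V$, and
$$N(B)\le1,\qquad\int N(B)\,d\nu\le\int N(A)\,d\nu+2\eta.\tag{3.9}$$
By (1.3), there are nonexpansive functions $f_j:V\to\mathbb R$ with $T^j-b\le f_j\le T^j$ on $U_2$.

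Let $s$ be uniformly distributed in $\Sigma$. Let $s^{j,1}$ and $s^{j,0}$ be obtained by changing its $j$th coordinate to $1/m$ and to $0$, respectively. Define
$$D_j(x)=\frac mt\,\mathbb E\big[f_j(x+tB_{s^{j,1}}(x))-f_j(x+tB_{s^{j,0}}(x))\big].$$
Two applications of (3.2) give $|\int D_j\,d\nu+\int f_jd_j\,d\nu|\le2m\eta$. Hence
$$-\sum_j\int T^jd_j\,d\nu\le\int\sum_jD_j\,d\nu+2m^2\eta+mb.\tag{3.10}$$

*Step 4. A pointwise estimate.*

Fix $x$ with $B(x)\ne0$. Take an $\eta$-net $\{z_k^*\}$ of the unit sphere of $E^*$ with at most $n_*$ elements. Every unit functional is a linear combination of the $z_k^*$ whose coefficients have absolute sum at most $(1-\eta)^{-1}$. Therefore we can write
$$\sum_jB_j(x)\otimes e_j^*=\sum_kv_k\otimes z_k^*,\qquad\sum_k\|v_k\|\le N(B(x))+2\eta\le2.$$

Let $z=\eta t\sum\theta_kv_k$, where the $\theta_k$ are uniform on $[0,1]$ and independent of each other and of $s$. Then $\|z\|\le2\eta t$. Define the linear mapping
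$$\Lambda=\mathbb E\,T'(x+tB_s(x)+z).$$
All the points involved lie in $U_2$. Integrating first in $\theta_k$, and then instead first in $s_j$, we obtain
$$\|\Lambda v_k\|\le\|v_k\|+\frac b{\eta t},\qquad e_j^*(\Lambda B_j(x))\ge D_j(x)-\frac mt(4\eta t+b).$$
Since $\sum_je_j^*(\Lambda B_j(x))=\sum_kz_k^*(\Lambda v_k)$, it follows that
$$\sum_jD_j(x)\le N(B(x))+2\eta+4m^2\eta+b\Big(\frac{n_*}{\eta t}+\frac{m^2}t\Big).$$
This also holds when $B(x)=0$. Integrate, and use (3.9), (3.10), and (3.6). The total error is at most $10m^2\eta+\varepsilon/4=\varepsilon/2$, which proves (3.8). □

## 4. Nonexistence of Corrections in Nonsuperreflexive Spaces

In this section $X$ is not superreflexive, and $Y$ is given by Fact 2.2. The notation is independent of Section 3.

We shall place in $X$ a set which is locally a tree but over which bounded functions can be averaged. The tree structure lets us extend a mapping from this set to $X$, and the averaging rules out a correction. The link between trees and superreflexivity is due to Bourgain [17], and Fact 2.2 was used for metric embeddings in [11]. We also borrow the use of homology covers from [18], and the use of Ramsey's theorem as an invariance principle from [19].

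Let $F$ be a right-continuous, compactly supported step function on $\mathbb R$, with jumps $c_1,\dots,c_k$ from left to right. Put $\|F\|=\|\sum c_iy_i\|$. By Fact 2.2(i), this is a norm invariant under increasing homeomorphisms of $\mathbb R$. By Fact 2.2(ii), for $z_1<\dots<z_r$,
$$\|F\|\ge\Big\|F(z_1)y_1+\sum_{i=2}^r\big(F(z_i)-F(z_{i-1})\big)y_i-F(z_r)y_{r+1}\Big\|.\tag{4.1}$$

Let $\mathbb F$ be the free group on $s_1,s_2$, with word length $|g|$.

*Proposition 4.1.* The group $\mathbb F$ acts on $\mathbb R$ by increasing homeomorphisms in such a way that, for every $M\in\mathbb N$, there are step functions $b_g$ as above with
$$b_{gg'}=b_g+b_{g'}\circ g^{-1}\quad\forall g,g'\in\mathbb F,\tag{4.2}$$
$$|g|/12\le\|b_g\|\le|g|\quad\text{if }|g|\le M.\tag{4.3}$$

*Proof.* Label the four sets $[k/4,(k+1)/4)+\mathbb Z$ as $I_t$, where $t\in\{s_1^{\pm1},s_2^{\pm1}\}$. Let each generator $s$ act by an increasing homeomorphism which commutes with integer translations and maps $\mathbb R\setminus I_{s^{-1}}$ onto $I_s$. Then $t(\mathbb R\setminus I_{t^{-1}})=I_t$ for all four letters. The periodic function $s(x)-x$ has oscillation less than $1$, so by adding an integer we may assume that $|s(x)-x|\le1$.

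For the two generators define
$$b_s=(\mathbf 1_{I_s}-\tfrac12)\mathbf 1_{[0,4M)},$$
and extend to $\mathbb F$ by (4.2). In particular $b_{s^{-1}}=-b_s\circ s$. Thus $b_t=\mathbf 1_{I_t}-\frac12$ on $[1,4M-1)$ for all four letters.

Put $\lambda_k=\|\sum_{i=1}^k(y_{2i-1}-y_{2i})\|$. Fact 2.2 and the triangle inequality give $\lambda_1\le\lambda_M$ and $\lambda_{4M}\le4\lambda_M$. Hence $\|b_s\|\le\lambda_{4M}+\lambda_1/2\le6\lambda_M$, and so $\|b_g\|\le6\lambda_M|g|$.

Let $g=t_1\cdots t_\ell$ be reduced, with $1\le\ell\le M$. The sets $J_k=t_1\cdots t_{k-1}I_{t_k}$ are nonempty, periodic, and decreasing, and $J_1\ne\mathbb R$. On $[M,3M)$ we have
$$b_g=\sum_{k=1}^\ell(\mathbf 1_{J_k}-\tfrac12).$$
So $b_g$ takes the alternating values $-\ell/2,\ell/2,\dots,-\ell/2$ at some $2M+1$ increasing points. By (4.1),
$$\|b_g\|\ge\ell\lambda_M-\ell\lambda_1/2\ge\ell\lambda_M/2.$$
Division by $6\lambda_M$ completes the proof. □

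**Theorem 4.2.** *For every $L\ge1$ there is an integer $d(L)$ with the following property. If $X$ is not superreflexive, there is a uniformly bounded sequence of nearly nonexpansive mappings $T_n:X\to\ell_2^{d(L)}$ such that*
$$\mathfrak D_X(S,T_n)>1/2$$
*for every $n$ and every $L$-Lipschitzian mapping $S:X\to\ell_2^{d(L)}$.*

*Proof.* Put $\kappa=5L$.

*Step 1. A finite Cayley graph.*

Since $\mathbb F$ is residually finite, it has a finite quotient $Q_0$ in which no nontrivial element of length less than $(240\kappa)^2$ becomes trivial. Its Cayley graph has $m=2|Q_0|$ edges $(\bar q,s)$, directed from $\bar q$ to $\bar qs$, where $s\in\{s_1,s_2\}$. Identify these edges with the unit vectors of $\ell_2^m$.

Let $\omega(\bar q,g)\in\ell_2^m$ be $\kappa$ times the chain of the walk that starts at $\bar q$ and reads $g$. Cancellations in the word do not affect this chain, and
$$\omega(\bar q,gg')=\omega(\bar q,g)+\omega(\bar qg,g').\tag{4.4}$$
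A simple cycle of length $k$ has Euclidean norm $\sqrt k\le k/(240\kappa)$. A simple path has norm at most $\sqrt m$. Flow decomposition therefore gives
$$\|\omega(\bar q,g)\|\le|g|/240+\kappa\sqrt m.\tag{4.5}$$

Set $d(L)=2m$ and identify $\ell_2^{2m}$ with $\mathbb C^m$. Fix $R\ge\kappa$. We shall construct $T:X\to\mathbb C^m$ such that

(a) $\|Tx\|\le R\sqrt m$ for all $x$, and $T$ has defect $1+\kappa\sqrt m$;

(b) no $L$-Lipschitzian mapping $S$ satisfies $\mathfrak D_X(S,T)\le R/2$.

The mappings $x\mapsto R^{-1}T(Rx)$, with $R=\kappa+n$, will then prove the theorem.

*Step 2. A graph of increasing mappings.*

Put $\varrho=2R\sqrt m$, take an integer $M\ge(40\varrho)^2$, and apply Proposition 4.1. Choose a finite quotient $Q$ of $\mathbb F$ through which $\mathbb F\to Q_0$ factors, and in which no nontrivial element of length at most $3M$ becomes trivial. Write $\bar q\in Q_0$ for the image of $q\in Q$.

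Let $P$ be the set of jump points of the four functions $b_t$, and put $\Omega=\bigcup_{|g|\le M}gP$. Let $n_0$ be a large integer, to be fixed in Step 5 in terms of the data already chosen. For a strictly increasing $\iota:\Omega\to\{1,\dots,n_0\}$ and a step function $F$ with jumps in $\Omega$, put
$$\iota_*F=\sum_{p\in\Omega}\big(F(p)-F(p-)\big)y_{\iota(p)}\in Y_{n_0}.$$
Then $\|\iota_*F\|=\|F\|$.

Define a finite graph $\Gamma$ whose vertices are the pairs $(q,\iota)$. For $s\in\{s_1,s_2\}$, draw an edge $e$ with label $s$ from $(q,\iota)$ to $(qs,\iota')$ whenever
$$\iota'(p)=\iota(sp)\quad\forall p\in\Omega\cap s^{-1}\Omega.$$
Set $\mathcal Ue=\iota_*b_s$ and $\mathcal He=\omega(\bar q,s)$, and extend $\mathcal U$ and $\mathcal H$ linearly to chains. A reversed edge obeys the same rules with the label $s^{-1}$, because $-\iota_*b_s=\iota'_*b_{s^{-1}}$.

Consider a walk from $(q,\iota_0)$ with labels $t_1,\dots,t_k$, where $k\le M$. Its successive vertices satisfy $\iota_j(p)=\iota_0(t_1\cdots t_jp)$ for $p\in P$, since all the intermediate points lie in $\Omega$. By (4.2) and (4.4), its chain $\xi$ satisfies
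$$\mathcal U\xi=(\iota_0)_*b_g,\qquad\mathcal H\xi=\omega(\bar q,g),\qquad g=t_1\cdots t_k.\tag{4.6}$$
If the walk is closed, then $g=1$ by the choice of $Q$, and so $\mathcal U\xi=0$ and $\mathcal H\xi=0$.

*Step 3. A subset of $X$.*

Choose a root $o$ in each component of $\Gamma$. Let $Z$ consist of the pairs $z=(o,\xi)$, where $\xi$ is a chain in the component of $o$ whose boundary is $\gamma-o$ for some vertex $\gamma$. We say that $z$ *lies over* $\gamma$, and we write $q(z)$ for the first coordinate of $\gamma$.

Use the Euclidean space with one coordinate for each root and one for each edge. With $\mathcal J$ from Fact 2.3, define
$$u(z)=\mathcal J(M\delta_o+\xi,\ \mathcal U\xi)\in X,\qquad h(z)=\mathcal H\xi\in\ell_2^m.$$
The mapping $u$ is injective, and bounded sets contain only finitely many points of $u(Z)$. If an edge $e$ starts at $\gamma$, then
$$\|u(o,\xi+e)-u(o,\xi)\|\le1.\tag{4.7}$$

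Call $z,z'$ *close* if $\|u(z)-u(z')\|\le8\varrho$. Their Euclidean components are then at distance at most $40\varrho\le\sqrt M$. So their roots agree and, by integrality,
$$\|\xi'-\xi\|_1\le\|\xi'-\xi\|_2^2\le M.$$
Decompose $\xi'-\xi$ into a path and cycles. The label of the path is the unique $g=g(z,z')\in\mathbb F$ with $|g|\le M$ and $q(z')=q(z)g$. The cycles contribute nothing to $\mathcal U$ or $\mathcal H$. By (4.3) and (4.6),
$$|g(z,z')|\le60\|u(z)-u(z')\|,\qquad h(z')=h(z)+\omega\big(\bar q(z),g(z,z')\big).\tag{4.8}$$
For three pairwise close points, the choice of $Q$ also gives
$$g(z,z'')=g(z,z')\,g(z',z'').\tag{4.9}$$

*Step 4. Construction of $T$.*

Let $O=\{x\in X:\operatorname{dist}(x,u(Z))<\varrho\}$. For $x\in O$, choose a nearest point $u(z_x)$. On the Cayley tree of $\mathbb F$ define
$$\Phi_x(w)=\max\big\{|w^{-1}g(z_x,z)|-120\|x-u(z)\|:\ \|x-u(z)\|\le3\varrho\big\}.$$
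This maximum does not change if any points with $3\varrho<\|x-u(z)\|\le5\varrho$ are included. Indeed, by (4.8) their terms are at most
$$|w|+60\big(\|x-u(z)\|+\varrho\big)-120\|x-u(z)\|\le|w|-120\varrho,$$
which is less than the term of $z_x$.

Choose a minimizer $w_x$ of $\Phi_x$ and put
$$h^*(x)=h(z_x)+\omega(\bar q(z_x),w_x).$$
If $x=u(z)$, then (4.8) gives $\Phi_x(w)=|w|$. Hence $h^*\circ u=h$.

Let $x,y\in O$ with $\|x-y\|\le\varrho$, and put $g_0=g(z_x,z_y)$. Both $\Phi_x$ and $\Phi_y$ can be computed over the set $\{z:\|x-u(z)\|\le4\varrho\}$, whose points are pairwise close. By (4.9),
$$|\Phi_x(g_0w)-\Phi_y(w)|\le120\|x-y\|\quad\forall w\in\mathbb F.$$
Apply Proposition 2.4 to each function at the minimizer of the other, and add the two inequalities. This gives
$$|w_x^{-1}g_0w_y|\le120\|x-y\|+1.$$
By (4.4) and (4.8), $h^*(y)-h^*(x)=\omega(\bar q(z_x)w_x,\ w_x^{-1}g_0w_y)$. Thus (4.5) yields
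$$\|h^*(x)-h^*(y)\|\le\tfrac12\|x-y\|+1+\kappa\sqrt m.\tag{4.10}$$

The mapping $\Theta(v)=(Re^{iv_j/R})_{j=1}^m$ from $\ell_2^m$ to $\mathbb C^m$ is nonexpansive and has constant norm $\varrho/2$. Define
$$Tx=\Big(1-\frac{\operatorname{dist}(x,u(Z))}\varrho\Big)\Theta(h^*(x))\quad\text{for }x\in O,\qquad Tx=0\quad\text{otherwise}.$$
There are three cases. If $\|x-y\|\ge\varrho$, then $\|Tx-Ty\|\le\varrho\le\|x-y\|$. If $x$ or $y$ is outside $O$, then $\|Tx-Ty\|\le\frac12\|x-y\|$. Otherwise,
$$\|Tx-Ty\|\le\tfrac12\|x-y\|+\|h^*(x)-h^*(y)\|,$$
and (4.10) applies. This proves (a).

*Step 5. Proof of (b).*

Suppose that $S$ is $L$-Lipschitzian and $\mathfrak D_X(S,T)\le R/2$. The $j$th coordinate of $S(u(z))$ then has modulus at least $R/2$. Its argument can be written as $(h_j(z)+r_j(z))/R$, with $|r_j(z)|\le\pi R/6$.

Two complex numbers of modulus at least $R/2$, whose arguments differ by $\theta\in[0,\pi]$, are at distance at least $R\theta/\pi$. Along an edge our arguments change by at most $\kappa/R+\pi/3<\pi$. So (4.7) implies
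$$\|\mathcal He+r(o,\xi+e)-r(o,\xi)\|\le\pi L.$$

The chains lying over a vertex $\gamma$ form a coset of the abelian group of chains with zero boundary in its component. Fix an invariant mean on this group, and let $\bar r(\gamma)$ be the mean of $r$ over the coset. Then, for every edge $e$ from $\gamma$ to $\gamma'$,
$$\|\mathcal He+\bar r(\gamma')-\bar r(\gamma)\|\le\pi L.\tag{4.11}$$

Partition $[-R,R]^{m|Q|}$ into finitely many sets of diameter at most $1/10$. Identify each $\iota$ with its range, and color it by the set containing $(\bar r(q,\iota))_{q\in Q}$. The number of colors depends on neither $n_0$ nor $S$. By Ramsey's theorem, $n_0$ can therefore be fixed in advance so that some set $W$ of $2|\Omega|$ integers has all its $|\Omega|$-element subsets of one color.

Fix $\iota_0$ with range in $W$, and put $f(q)=\bar r(q,\iota_0)$. For each generator $s$, choose a strictly increasing $j:\Omega\cup s\Omega\to W$. For every $q$ there is an edge from $(q,j|_\Omega)$ to $(qs,(j\circ s)|_\Omega)$. Hence (4.11) gives
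$$\|\omega(\bar q,s)+f(qs)-f(q)\|\le\pi L+1/5.$$
Averaging over the fibers of $Q\to Q_0$, we obtain $\bar f:Q_0\to\ell_2^m$ with
$$\|\omega(\bar q,s)+\bar f(\bar qs)-\bar f(\bar q)\|\le\pi L+1/5.\tag{4.12}$$

The $m$ vectors in (4.12) are the columns of a matrix $\kappa I+D$, where $\operatorname{rank}D\le|Q_0|=m/2$. This matrix equals $\kappa I$ on a subspace of dimension at least $m/2$. Its squared Hilbert–Schmidt norm is therefore at least $\kappa^2m/2$. It follows that $5L/\sqrt2\le\pi L+1/5$, which is false for $L\ge1$. □

## 5. Applications

### *5.1. A Characterization of Superreflexivity*

The following theorem answers Question 1.3.

**Theorem 5.1.** *For a real Banach space $X$, the following are equivalent.*

(a) *$X$ is superreflexive.*

(b) *For every finite-dimensional $E$ and every sequence of nearly nonexpansive mappings $T_n:X\to E$, there is a sequence of asymptotically nonexpansive mappings $S_n:X\to E$ with $\mathfrak D_X(S_n,T_n)\to0$.*

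(c) *For every finite-dimensional $E$ and every uniformly bounded sequence of nearly nonexpansive mappings $T_n:X\to E$, there are nonexpansive $S_n:X\to E$ with $\mathfrak D_X(S_n,T_n)\to0$.*

(d) *The assertion in* (c) *holds for the single space $E=\ell_2^{d(1)}$.*

*Proof.* Assume (a). We may suppose that $a_n>0$. Choose $\varepsilon_n\to0$ so slowly that $K(X,\dim E,\varepsilon_n)a_n\to0$. Theorem 3.3 with $C=X$ gives (b).

To deduce (c), divide $S_n$ by $k_n$ and note that
$$\mathfrak D_X(S_n/k_n,T_n)\le\mathfrak D_X(S_n,T_n)+(1-1/k_n)\sup_x\|T_nx\|.$$
Clearly (c) implies (d), and (d) implies (a) by Theorem 4.2. □

### *5.2. Self-Mappings and the Hybrid Steepest-Descent Algorithm*

Recall that $X$ has the *metric approximation property* if the identity can be approximated, uniformly on each compact set, by finite-rank linear operators of norm at most $1$.

**Theorem 5.2.** *Let $X$ be a superreflexive space with the metric approximation property, and let $C\subset X$ be bounded, closed, and convex, with nonempty interior. Let $T_n:C\to C$ be a sequence of nearly nonexpansive mappings such that $\bigcup_nT_n(C)$ is relatively compact. Then there are nonexpansive $S_n:C\to C$ with $\mathfrak D_C(S_n,T_n)\to0$.*

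*Proof.* After a translation, $rB_X\subset C\subset DB_X$ for some $0<r\le D$. Fix $\theta\in(0,1)$. By convexity,
$$(1-\theta)(C+\theta rB_X)\subset C.\tag{5.1}$$
Choose a finite-rank operator $P$ with $\|P\|\le1$ and $\|Py-y\|\le\theta r/2$ on $\bigcup_nT_n(C)$. The mapping $x\mapsto PT_n((1-\theta)x)$ is defined on $C+\theta rB_X$ and has defect $a_n$.

For large $n$, Theorem 3.3 gives a $(1+\theta)$-Lipschitzian mapping $S_n':C\to X$ with
$$\|S_n'x-T_n((1-\theta)x)\|\le\theta r\quad\forall x\in C.$$
By (5.1), $(1-\theta)S_n'$ is a nonexpansive self-mapping of $C$. Its deviation from $T_n$ is at most $4\theta D+a_n$. Now let $\theta$ tend to $0$ sufficiently slowly with $n$. □

**Corollary 5.3.** *In Theorem 5.2, assume also that $X$ is smooth. Let $\mathcal F$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive over $C$ in the sense of* [1]*, with $\lambda+\delta>1$ and $(I-\tau\mathcal F)C\subset C$ for $\tau\in(0,1)$. Let $\alpha_n\in(0,1)$ satisfy*
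$$\sum\alpha_n=\infty,\qquad\mathfrak D_C(S_n,T_n)/\alpha_n\to0.$$
*If $\{x_n\}$ and $\{x_n'\}$ are generated in $C$ by* (1.2) *with $\{T_n\}$ and $\{S_n\}$, respectively, then $\|x_n-x_n'\|\to0$.*

*Proof.* Put $k=\sqrt{(1-\delta)/\lambda}<1$. By [1, Proposition 3.1], $I-\tau\mathcal F$ is $(1-(1-k)\tau)$-Lipschitzian on $C$. Hence
$$\|x_{n+1}-x_{n+1}'\|\le(1-(1-k)\alpha_n)\|x_n-x_n'\|+o(\alpha_n).$$
Since $\sum\alpha_n=\infty$, the distances tend to $0$. □

## 6. An Example

The boundedness assumption in Theorem 5.1(c) is needed even for $X=\mathbb R$. The mapping below is familiar from the theory of nearisometries [20].

*Example 6.1.* Let $0<a_n\to0$, and define $T_n:\mathbb R\to\ell_2^2$ by $T_nx=(x,\sqrt{2a_n|x|})$. Since
$$\|T_nx-T_ny\|^2\le|x-y|^2+2a_n|x-y|,$$
the mapping $T_n$ has defect $a_n$.

Suppose that a nonexpansive mapping $(f,g)$ has finite deviation from $T_n$. Then $\int_0^\infty(1-f')\,dx<\infty$, and $(g')^2\le2(1-f')$ almost everywhere. Thus $g'\in L_2(0,\infty)$, and the Cauchy–Schwarz inequality gives $g(x)=o(\sqrt x)$ as $x\to\infty$. This is a contradiction. So each $T_n$ has infinite deviation from every nonexpansive mapping.

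## 7. Concluding Remarks

(I) Theorems 3.3 and 5.2 apply in every $L_p$ space with $1<p<\infty$. The choices made in Section 3 give $\log K\le(2m/\varepsilon)^{c(X)}$. We do not claim that this bound is sharp, or that the step-size condition in Corollary 5.3 follows from the condition $a_n/\alpha_n\to0$ of [1].

(II) Theorem 3.3 gives an almost extension theorem in which the dimension of the domain plays no role. Let $X$ be superreflexive, let every point of $X$ be within $a$ of some point of $\mathcal N\subset X$, and let $f:\mathcal N\to E$ be nonexpansive, with $\dim E=m$. Assigning to each point a nearby point of $\mathcal N$ extends $f$ with defect $2a$. Hence $f$ is within $2K(X,m,\varepsilon)a$ of a $(1+\varepsilon)$-Lipschitzian mapping on $X$.

(III) The closest earlier characterization known to us is that of Bates, Johnson, Lindenstrauss, Preiss, and Schechtman [21]. It also pairs a superreflexive domain with a finite-dimensional target, but it concerns the affine approximation of a Lipschitzian mapping on *some* ball. Theorem 5.1 concerns approximation on the whole space with an asymptotically exact Lipschitz constant.

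(IV) As far as we recall, spreading norms and Ramsey averaging have also been combined in recent work on Markov type. We claim no priority for that combination, and no result of that work is used in Section 4.

(V) The mappings of Theorem 4.2 have bounded ranges but are defined on all of $X$. We do not know whether their domain can always be reduced to $B_X$, or whether a two-dimensional target suffices in Theorem 5.1(d).

## References

[1] D. R. Sahu, N. C. Wong, and J. C. Yao, "A generalized hybrid steepest-descent method for variational inequalities in Banach spaces," *Fixed Point Theory and Applications*, vol. 2011, Article ID 754702, 2011.

[2] D. R. Sahu, "Fixed points of demicontinuous nearly Lipschitzian mappings in Banach spaces," *Commentationes Mathematicae Universitatis Carolinae*, vol. 46, pp. 653–666, 2005.

[3] E. J. McShane, "Extension of range of functions," *Bulletin of the American Mathematical Society*, vol. 40, pp. 837–842, 1934.

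[4] M. I. Kadec and M. G. Snobar, "Certain functionals on the Minkowski compactum," *Matematicheskie Zametki*, vol. 10, pp. 453–457, 1971.

[5] J. Bourgain, "Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms," in *Geometrical Aspects of Functional Analysis*, vol. 1267 of *Lecture Notes in Mathematics*, pp. 157–167, Springer, 1987.

[6] B. Begun, "A remark on almost extensions of Lipschitz functions," *Israel Journal of Mathematics*, vol. 109, pp. 151–155, 1999.

[7] A. Naor, "Impossibility of almost extension," arXiv:2009.11373, 2020.

[8] A. Naor, "Uniform nonextendability from nets," arXiv:1506.05391, 2015.

[9] G. Pisier, "Martingales with values in uniformly convex spaces," *Israel Journal of Mathematics*, vol. 20, pp. 326–350, 1975.

[10] A. Brunel and L. Sucheston, "On J-convexity and some ergodic super-properties of Banach spaces," *Transactions of the American Mathematical Society*, vol. 204, pp. 79–90, 1975.

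[11] M. I. Ostrovskii and B. Randrianantoanina, "A new approach to low-distortion embeddings of finite metric spaces into non-superreflexive Banach spaces," *Journal of Functional Analysis*, vol. 273, pp. 598–651, 2017.

[12] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, vol. 55, pp. 257–266, 1986.

[13] M. Cepedello Boiso, "Approximation of Lipschitz functions by Δ-convex functions in Banach spaces," *Israel Journal of Mathematics*, vol. 106, pp. 269–284, 1998.

[14] D. Azagra and C. Mudarra, "$C^{1,\omega}$ extension formulas for 1-jets on Hilbert spaces," *Advances in Mathematics*, vol. 389, 2021.

[15] G. Alberti and A. Marchese, "On the differentiability of Lipschitz functions with respect to measures in the Euclidean space," *Geometric and Functional Analysis*, vol. 26, pp. 1–66, 2016.

[16] L. Alaoglu and G. Birkhoff, "General ergodic theorems," *Annals of Mathematics*, vol. 41, pp. 293–309, 1940.

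[17] J. Bourgain, "The metrical interpretation of superreflexivity in Banach spaces," *Israel Journal of Mathematics*, vol. 56, pp. 222–230, 1986.

[18] G. Arzhantseva, E. Guentner, and J. Špakula, "Coarse non-amenability and coarse embeddings," *Geometric and Functional Analysis*, vol. 22, pp. 22–36, 2012.

[19] V. G. Pestov, "On free actions, minimal flows, and a problem by Ellis," *Transactions of the American Mathematical Society*, vol. 350, pp. 4149–4165, 1998.

[20] J. Väisälä, "A survey of nearisometries," arXiv:math/0201098, 2002.

[21] S. Bates, W. B. Johnson, J. Lindenstrauss, D. Preiss, and G. Schechtman, "Affine approximation of Lipschitz functions and nonlinear quotients," *Geometric and Functional Analysis*, vol. 9, pp. 1092–1127, 1999.
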